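# The two-rack model with linear exact repair: the storage and repair cost tradeoff to within one node

Claude

*Autonomous unpublished manuscript*

## Abstract

In the rack model of Gastón, Pujol and Villanueva, the storage nodes lie in two racks, and a helper is cheap or expensive according to whether it shares a rack with the node under repair. The tradeoff known for this model concerns functional repair. We study exact repair, where the lost data itself must be rebuilt.

We determine the tradeoff of linear codes, with all surviving nodes available as helpers, up to an additive error equal to the size of one node. The error falls only on the cheap traffic. When any $k$ nodes recover the file and neither rack has more than $k$ nodes, the result allows rack-dependent node sizes and arbitrary downloads. With one node size, one cheap download and one expensive download, we give an explicit threshold function for all rack sizes and all $k$, with the error measured at a newcomer of the smaller rack. The error per helper tends to zero as the racks grow.

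## I. Introduction

Regenerating codes trade storage for repair traffic [1]. In a data center, the price of this traffic depends on whether it leaves a rack. Gastón, Pujol and Villanueva [2] modeled this with two racks and asked how cheaply a node can be repaired for a given amount of storage.

Their threshold function comes from an information flow graph, so it describes *functional* repair, in which the newcomer may store different data from the failed node. Storage systems normally need *exact* repair. For a system without racks, the tradeoff of linear exact-repair codes was found only recently, by Tian [15]. In the rack model, to our knowledge, the published optimal exact-repair codes cover only the extremal points [6], [7].

We describe the whole linear exact-repair tradeoff of two racks, up to the size of one node. Suppose that neither rack has more than $k$ nodes. We attach to each rack of any linear code a monotone function of one variable, called its profile. From the two profiles alone we then build codes with, in the limit, the same storage, no more cross-rack traffic, and at most one node's worth of additional traffic inside the rack (Theorem 1). Optimizing the profiles gives an explicit threshold function, and a separate argument extends it to every $k$ (Theorem 2). The lower bounds allow any number of helpers, while the codes may use all surviving nodes.

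Section II reviews the earlier models. Section III contains the construction, the lower bounds and the threshold function. Section IV finds the cheapest operating point and compares it with earlier ones, and Section V concludes.

## II. Previous models

### A. Basic model

In [1], a file of size $M$ is stored on $n$ nodes of size $\alpha$, any $k$ of which recover it. A newcomer downloads $\beta$ from each of $d$ helpers. The functional-repair tradeoff is

$$M\le\sum_{i=0}^{k-1}\min\{(d-i)\beta,\alpha\}.\tag{1}$$

Exact repair is strictly more demanding [10]. For $k=d=n-1$, layered codes [11] are optimal among linear codes [12], [13], and in fact among all codes [16]. For general $(n,k,d)$, cascade codes [14] are optimal among linear codes [15]. These results involve a single download parameter and do not separate two kinds of traffic.

### B. Rack model

Akhlaghi et al. [3] divide the helpers once and for all into cheap and expensive ones. In [2], the division depends on the newcomer. A helper in its rack sends $\beta_c$ at unit cost $C_c$, and a helper in the other rack sends $\beta_e$ at unit cost $C_e$, with $\beta_c=\tau\beta_e$ and $\tau\ge1$.

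Pernas et al. [4] let the node size depend on the rack. Sohn et al. found the functional-repair capacity for any number of equal racks [5], and exact-repair codes at the minimum storage and minimum bandwidth points [6]. Patra and Barg [7] give minimum storage codes with unequal downloads. The models of [8], [9] are different, since they let a rack combine the data of its nodes before sending it. Here, as in [2], every helper sends directly to the newcomer.

## III. Rack model with exact repair

Let the racks $V_1,V_2$ have $2\le n_1\le n_2$ nodes. Put $n=n_1+n_2$ and $r=n-k$, where $1\le k<n$. A *linear code* is a subspace $\mathcal C$ of dimension $M$ of $\mathbb F^{n_1\alpha_1+n_2\alpha_2}$, where $\mathbb F$ is a finite field and each node of $V_l$ holds $\alpha_l$ coordinates. It must satisfy two requirements:

- Any $k$ nodes determine the codeword.
- The contents of each node $j$ are determined by messages from the other nodes, where node $i$ sends $\beta_{i\to j}\ge0$ linear combinations of its own symbols.

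Let $\beta_{lm}$ be the average of $\beta_{i\to j}$ over helpers $i\in V_l$ and newcomers $j\in V_m$, $i\ne j$. The average repair cost in rack $m$ is

$$C_T^m=C_c(n_m-1)\beta_{mm}+C_e\,n_l\,\beta_{lm},\qquad l\neq m.$$

A tuple $(\alpha_1,\alpha_2,M,(\beta_{lm}))$ with $\alpha_1,\alpha_2,M>0$ is *achievable* if it is a limit of positive multiples of tuples of linear codes. Taking the direct sum of a code over all permutations inside the racks makes every download equal to its average. The *redundancy* is

$$\rho=n_1\alpha_1+n_2\alpha_2-M.$$

A *profile* for rack $l$ is a nonincreasing function $p_l:[0,\rho]\to[0,1]$ with integral $\alpha_l$. One may think of $[0,\rho]$ as the list of parity checks, and of $p_l(s)$ as the fraction of the rack that uses check $s$ for repair. Define

$$P_l(s)=\int_0^s p_l,\qquad \hat P_l(s)=\min\{P_l(s),\,s/r\},\qquad \hat p_l=\hat P_l'.$$

If $\rho\ge r\alpha_l$, then $\hat p_l$ is again a profile, and $\hat p_l\le1/r$. Two profiles determine four numbers:

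$$B_{ll}=\int_0^\rho p_l(s)^2\,ds,\qquad B_{lm}=\int_0^\rho \hat p_l(s)\,p_m(\rho-s)\,ds\quad(l\ne m).\tag{2}$$

We write $x_+=\max\{x,0\}$, and we will often use the following consequence of integration by parts. If $U\le W$ are Lipschitz functions on an interval that agree at both ends, then

$$\int U'h\ \ge\ \int W'h\quad\text{for every bounded nondecreasing }h.\tag{3}$$

The inequality is reversed for nonincreasing $h$.

### A. Code construction

We label parity checks by sets of nodes, as in layered codes [11]. Symbols with large labels may enter checks with smaller labels, an idea from cascade codes [14]. The labels follow product distributions, in the spirit of the product index sets of [17].

A *type* is a point of $[0,1]^2$, and types are ordered componentwise. For finite measures $\lambda,\kappa$ on types, we say that $\lambda$ *fits into* $\kappa$ if the mass of $\lambda$ can be moved to smaller or equal types so that the result is at most $\kappa$.

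**Proposition 1.** *Let $\kappa,\lambda_1,\lambda_2$ be measures on types with total masses $\rho,\alpha_1,\alpha_2$. Suppose that:*

1. *$\lambda_l$ fits into the measure $t_l\,d\kappa(t)$, for $l=1,2$;*
2. *$a_1\lambda_1+a_2\lambda_2$ fits into $\kappa$, for all integers $0\le a_l\le n_l$ with $a_1+a_2=r$.*

*Then the downloads $\beta_{lm}=\int\sigma_m\,d\lambda_l(\sigma)$ are achievable, by codes whose helpers send stored symbols without computation.*

*Proof.* Round all types up to a fine rational grid. Then round the masses of $\kappa$ up, and those of $\lambda_l$ down, to rational numbers. This preserves both conditions and changes the parameters arbitrarily little. After scaling, all the counts below are integers.

For a type $t$, let $\mu_t$ be the law of a random set that contains each node of $V_l$ independently with probability $t_l$. For every set $S$ of nodes, give each node of $V_l$ exactly $\sum_\sigma\lambda_l(\sigma)\mu_\sigma(S)$ symbols with label $S$. For every set $T$, create $\sum_t\kappa(t)\mu_t(T)$ checks with label $T$.

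In the parity-check matrix, consider the entry of a check labeled $T$ and a symbol of node $i$ labeled $S$. Let it be a separate indeterminate if $T\subseteq S\cup\{i\}$, and zero otherwise.

To repair $j\in V_m$, each helper in $V_l$ sends its $\beta_{lm}$ symbols whose labels contain $j$. A check whose label contains $j$ involves only symbols that were sent and symbols of $j$. It therefore suffices that the following submatrices have full column rank:

- the columns of any $r$ nodes;
- the columns of one node $j$, restricted to the checks whose labels contain $j$.

If $t\le\sigma$, we can couple $T\sim\mu_t$ and $S\sim\mu_\sigma$ so that $T\subseteq S$. Hence condition 2 gives a fractional matching, along nonzero entries, that covers all columns of a submatrix of the first kind.

For $j\in V_l$, the same coupling has $T\cup\{j\}\subseteq S\cup\{j\}$. Moreover, $t_l\Pr(T\cup\{j\}=T')=\mu_t(T')$ for every $T'\ni j$. Hence condition 1 gives such a matching for the second kind.

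By Hall's theorem, each submatrix has a maximal minor that is a nonzero polynomial. Over a large field, these finitely many minors can be made nonzero simultaneously. The kernel has dimension at least $M$, and we take an $M$-dimensional subspace of it. ∎

**Proposition 2.** *If $\rho\ge r\max\{\alpha_1,\alpha_2\}$, then for any two profiles these codes achieve $\beta_{lm}=B_{lm}$.*

*Proof.* Let $\kappa$ be the image of Lebesgue measure on $[0,\rho]$ under $t(s)=(p_1(s),p_2(\rho-s))$. For $u\in(0,\alpha_1)$, put $s=P_1^{-1}(u)$ and $\hat s=\hat P_1^{-1}(u)$, so that $s\le\hat s$. Let $\lambda_1$ be the image of Lebesgue measure under

$$\sigma(u)=\big(p_1(s),\,p_2(\rho-\hat s)\big).$$

By monotonicity, $\sigma(u)\ge t(s)$ and $\sigma(u)\ge t(\hat s)$. The variable $s$ has density $p_1$, and $\hat s$ has density $\hat p_1\le1/r$. Thus $\lambda_1$ fits into both $t_1\,d\kappa$ and $\kappa/r$, and the two coordinates of $\sigma$ integrate to $B_{11}$ and $B_{12}$.

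Exchanging the racks and reflecting $[0,\rho]$ gives $\lambda_2$ for the same $\kappa$. Condition 2 follows by addition, so Proposition 1 applies. ∎

### B. Lower bounds

As in [12], we work in the dual code $R=\mathcal C^\perp$, which has dimension $\rho$. Let $\pi_i$ be the projection of $R$ to the coordinates of node $i$. No nonzero codeword is supported on $r$ nodes, so any $r$ of these projections are jointly surjective. The repair equations of node $j$ span a subspace $D_j\subseteq R$ on which $\pi_j$ is bijective, and $\dim\pi_iD_j\le\beta_{i\to j}$ for $i\neq j$.

For a subspace $X\subseteq R$, define

$$f_l(X)=\frac1{n_l}\sum_{j\in V_l}\dim(D_j\cap X),\qquad g_l(X)=\frac1{n_l}\sum_{i\in V_l}\dim\pi_iX .$$

Then $f_l\le g_l$ and $f_l(R)=g_l(R)=\alpha_l$. Let $b_{lm}$ be the average of $g_l(D_j)$ over $j\in V_m$. Counting the term $i=j$ separately,

$$b_{lm}\le\beta_{lm}\quad(l\ne m),\qquad n_lb_{ll}\le(n_l-1)\beta_{ll}+\alpha_l.\tag{4}$$

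A function $\psi$ is *supermodular* if $\psi(X+Y)+\psi(X\cap Y)\ge\psi(X)+\psi(Y)$. For a fixed subspace $D$, the function $\dim(D\cap X)$ is supermodular. Hence so are $f_l$ and $-g_l$.

For supermodular $\psi$, *the subspaces at the vertices of the least concave majorant of the points $(\dim X,\psi(X))$ form a chain*. This is the Harder–Narasimhan filtration [18]. To see it, let $X,X'$ lie at the left and right ends of an edge of slope $t$. Both maximize $\psi-t\dim$, so by supermodularity $X\cap X'$ does too. No maximizer has dimension below $\dim X$, so $X\subseteq X'$.

**Proposition 3.** *Let $Z\subseteq R$ be a subspace, and let $\Gamma$ be the greatest convex minorant of the points $(\dim X,g_l(X))$, $X\subseteq Z$. Let $0=Y_0\subset\dots\subset Y_N=Z$ be the chain at its vertices. Given a finite family of subspaces $D\subseteq Z$, let $\varphi$ interpolate linearly the points $(\dim Y_a,\operatorname{avg}\dim(D\cap Y_a))$. Then*

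$$\operatorname{avg}g_l(D)\ge\int\Gamma'\varphi'.$$

*Proof.* Let $\gamma_a$ be the slope of $\Gamma$ between $\dim Y_{a-1}$ and $\dim Y_a$. Since $-g_l$ is supermodular,

$$\begin{aligned}g_l(D\cap Y_a)-g_l(D\cap Y_{a-1})&\ge g_l\big(Y_{a-1}+(D\cap Y_a)\big)-g_l(Y_{a-1})\\&\ge\gamma_a\big(\dim(D\cap Y_a)-\dim(D\cap Y_{a-1})\big).\end{aligned}$$

Sum over $a$ and average over $D$. ∎

The traffic inside a rack is forced up by subspaces with large $f_l$ and by subspaces with small $g_l$. These form two different chains, and we must charge for both at once. We do so with the inner product of filtrations used in invariant theory [19]. The argument is analogous to Frank's separation of a supermodular function from a submodular one [20].

Consider formal real combinations of subspaces $[X]$, with $[0]=0$. Extend functions of subspaces linearly, and extend $\langle X,Y\rangle=\dim(X\cap Y)$ bilinearly. A *weighted chain* is a nonnegative combination of nested subspaces. In the next two propositions we fix a rack and write $f,g,\alpha,b$ for $f_l,g_l,\alpha_l,b_{ll}$.

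**Proposition 4.** *For any weighted chains $F$ and $H$,*

$$b\ge2f(F)-2g(H)-\langle F-H,F-H\rangle.$$

*Proof.* For $\varepsilon>0$, let $J(F,H)$ be the right side minus $\varepsilon\langle F,F\rangle$. Associate with $F=\sum c_X[X]$ the function $\tilde F=\sum c_X\mathbf 1_{[0,\dim X]}$. Then $\langle F,H\rangle\le\int\tilde F\tilde H$, with equality when $F=H$. So the quadratic terms subtracted in $J$ add up to at least

$$\int(\tilde F-\tilde H)^2+\varepsilon\int\tilde F^2.$$

Since $R$ has finitely many subspaces, it follows that $J$ attains its maximum over pairs of weighted chains. Let $(F,H)$ be a maximizer. Scaling both chains by a common factor shows that

$$J(F,H)=f(F)-g(H).\tag{5}$$

Let $Y_1\subset\dots\subset Y_N$ be the nonzero subspaces with positive weight in $H$, and put $Y_0=0$ and $Y_{N+1}=R$. For a subspace $D$, define

$$Z_a=Y_a+(D\cap Y_{a+1}),\qquad \Delta=\sum_{a=0}^N\big([Z_a]-[Y_a]\big).$$

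Since $Y_a\subseteq Z_a\subseteq Y_{a+1}$, the combination $H+t\Delta$ is a weighted chain for small $t>0$. Differentiating $J$ at $t=0$ gives

$$\langle F,\Delta\rangle-g(\Delta)\le\langle H,\Delta\rangle.\tag{6}$$

The function $\psi=\langle F,\cdot\rangle-g$ is supermodular, so

$$\psi(Z_a)-\psi(Y_a)\ge\psi(D\cap Y_{a+1})-\psi(D\cap Y_a).$$

Summing over $a$ shows that the left side of (6) is at least $\psi(D)$.

In $\langle Y_i,\Delta\rangle$, the terms with $a\ge i$ vanish. Those with $a<i$ equal $\dim(D\cap Y_{a+1})-\dim(D\cap Y_a)$. Hence $\langle H,\Delta\rangle=\langle H,D\rangle$, and (6) yields

$$g(D)\ge\langle F-H,D\rangle .$$

Take $D=D_j$ and average over the rack. Using $f\le g$ and (5),

$$b\ge f(F)-f(H)\ge f(F)-g(H)=\max J.$$

Finally, let $\varepsilon\to0$. ∎

**Proposition 5.** *The rack has a profile $p$, with primitive $P$, such that $\int p^2\le b$ and, for every subspace $X$,*

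$$f(X)\le P(\dim X),\qquad \alpha-g(X)\le P(\operatorname{codim}X).\tag{7}$$

*Proof.* Let $P$ be the least concave majorant of all the points $(\dim X,f(X))$ and $(\operatorname{codim}X,\alpha-g(X))$. These points lie on or below the graph of $\min\{s,\alpha\}$, and they include $(0,0)$ and $(\rho,\alpha)$. So $p=P'$ is a profile and (7) holds.

Write $p=\sum_ac_a\mathbf 1_{[0,s_a]}$, where $c_a\ge0$ and the $s_a$ are the positive abscissas of the vertices. For each $a$, choose one of the following that applies:

- if $\dim X_a=s_a$ and $f(X_a)=P(s_a)$ for some $X_a$, put $E_a=[X_a]$;
- if $\operatorname{codim}Y_a=s_a$ and $\alpha-g(Y_a)=P(s_a)$ for some $Y_a$, put $E_a=[R]-[Y_a]$.

A vertex of $P$ is also a vertex of the majorant of its own family of points. Therefore the $X_a$ are nested, and so are the $Y_a$. Collecting the positive and the negative terms gives weighted chains $F,H$ with $F-H=\sum c_aE_a$ and

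$$f(F)-g(H)=\sum_a c_aP(s_a)=\int p^2.$$

Each product $\langle E_a,E_{a'}\rangle$ has one of the forms

$$\dim(X\cap X'),\qquad \dim X-\dim(X\cap Y),\qquad \operatorname{codim}(Y+Y').$$

In every case it is at most $\min\{s_a,s_{a'}\}$. Thus $\langle F-H,F-H\rangle\le\int p^2$, and Proposition 4 gives $b\ge\int p^2$. ∎

**Theorem 1.** *Let $k\ge n_2$.*

*(i) Every tuple achievable by linear codes satisfies $\rho\ge r\max\{\alpha_1,\alpha_2\}$ and admits profiles $p_1,p_2$ such that*

$$\beta_{lm}\ge B_{lm}\quad(l\ne m),\qquad (n_l-1)\beta_{ll}\ge n_lB_{ll}-\alpha_l .$$

*(ii) Conversely, if $\rho\ge r\max\{\alpha_1,\alpha_2\}$, then for any two profiles the four downloads $\beta_{lm}=B_{lm}$ are achievable.*

*In particular, for any storage and any prices, the profiles determine the achievable costs $(C_T^1,C_T^2)$ to within $(C_c\alpha_1,C_c\alpha_2)$.*

*Proof.* Part (ii) is Proposition 2. For (i), first consider a code, and take the profiles of Proposition 5. The bound on $\beta_{ll}$ follows from (4).

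Since $k\ge n_2$, each rack has at least $r$ nodes. For a set $A\subseteq V_l$ of $r$ nodes, $R/X$ maps onto $\bigoplus_{i\in A}\pi_iR/\pi_iX$. Averaging over $A$ gives

$$r\big(\alpha_l-g_l(X)\big)\le\operatorname{codim}X.$$

With $X=0$, this is $\rho\ge r\alpha_l$. Together with (7), it gives $g_l(X)\ge U(\dim X)$ for the convex function $U(s)=\alpha_l-\hat P_l(\rho-s)$.

Apply Proposition 3 with $Z=R$ to the spaces $D_j$, $j\in V_m$. We have $U\le\Gamma$. We also have $\varphi\le P_m$, by (7) and the concavity of $P_m$. Both pairs of functions agree at $0$ and at $\rho$. Using (3) twice,

$$\beta_{lm}\ge\int\Gamma'\varphi'\ge\int\Gamma'p_m\ge\int U'p_m=B_{lm}.$$

For a limit of codes, Helly's selection theorem gives a subsequence along which the profiles and the functions $\hat p_l$ converge almost everywhere. The integrals (2) then converge too. ∎

### C. Threshold function

We now return to the parameters of [2] and take the node size as the unit:

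$$\alpha_1=\alpha_2=1,\qquad\beta_{11}=\beta_{22}=\beta_c,\qquad\beta_{12}=\beta_{21}=\beta_e.$$

The excess storage is $\delta=k-M\ge0$, so $\rho=r+\delta$. Constant profiles achieve $\beta_c=\beta_e=1/\rho$. For $\tau\ge1$ it therefore suffices to consider $0\le\beta_e\le1/\rho$. Let $\beta_c^*$ be the least achievable $\beta_c$, and put

$$w=1-r\beta_e,\qquad r_1=(n_1-k)_+ .$$

**Theorem 2.** *Let $0\le\beta_e\le1/\rho$. If $r_1=0$ and $w>\delta$, no $\beta_c$ is achievable by linear codes. Otherwise*

$$\Phi-\frac1{n_1}\le\beta_c^*\le\Phi,$$

*where the threshold function $\Phi$ is as follows.*

*(a) If $k\ge n_2$ and $rw\le\delta$, then $\Phi=2/\rho-\beta_e$.*

*(b) If $k\ge n_2$ and $rw>\delta$, then, with $\xi=rw/\delta-1$,*

$$\Phi=\frac1{r^2}\Big(r-\delta+\min_{\delta\le x<\rho/2}G(x)\Big),\qquad G(x)=\frac{\delta^2}{x}+\xi^2\,\frac{x(\rho-x)}{\rho-2x}.$$

*(c) If $k<n_2$, then $\Phi=\beta_e+w^2/x$ with $x=\min\{r_1w+\delta,\ (rw+\delta)/2\}$, where $w/x$ is read as $0$ if $w=0$.*

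*In cases (a) and (b), moreover, $(n_1-1)\beta_c^*\ge n_1\Phi-1$.*

*Proof.* Let first $k\ge n_2$, and consider profiles with $B_{12},B_{21}\le\beta_e$. Put

$$z_l=rp_l,\qquad y_l=1-r\hat p_l,\qquad \bar y_l(s)=y_l(\rho-s).$$

The function $y_l$ is nondecreasing, takes values in $[0,1]$, and has integral $\delta$. For $l\ne m$,

$$\int z_l\bar y_m=r-r^2B_{ml}\ge rw.\tag{8}$$

Since $z_l\le r$, this forces $w\le\delta$.

We will show that $B_c=(B_{11}+B_{22})/2$ is at least $\Phi$, with equality for two equal profiles. Theorem 1 then gives $\beta_c^*\le\Phi\le1$ and $\Phi\le\beta_c^*+(1-\beta_c^*)/n_1$, as required.

**Case (a).** By (3), $\int\hat p_2^{\,2}\le\int\hat p_2p_2$, so $\int\hat p_2^{\,2}\le B_{22}$ by the Cauchy–Schwarz inequality. Hence

$$2B_c+2\beta_e\ge\int\big(p_1(\rho-s)+\hat p_2(s)\big)^2ds\ge\frac4\rho.\tag{9}$$

For equality, let $\theta=\sqrt{1-\rho\beta_e}$. Give both profiles the values $(1+\theta)/\rho$ and $(1-\theta)/\rho$ on the two halves of $[0,\rho]$. The condition $rw\le\delta$ is equivalent to $(1+\theta)/\rho\le1/r$, so $\hat p_l=p_l$. Then $B_{12}=B_{21}=\beta_e$ and $B_c=2/\rho-\beta_e$.

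**Case (b).** Here $0<\delta<r$ and $0<\xi\le r-1$. Let $x$ minimize the strictly convex function $G$, and put

$$\eta=\frac\delta x,\qquad\zeta=\frac{x\xi}{\rho-2x},\qquad\nu=\frac{\xi+\zeta}{\eta}.$$

Differentiation gives

$$G'(x)=(\xi+\zeta)^2+\zeta^2-\eta^2 .\tag{10}$$

Either $G'(x)=0$, or $x=\delta$ and $G'(x)\ge0$. In the second case $\eta=1$ and $\zeta=(rw-\delta)/(r-\delta)\le1$. So in both cases $0<\zeta\le\eta\le1$.

Let $rp_1=rp_2$ take the values $1+\xi$, $1-\zeta$, $1-\eta$ on consecutive intervals of lengths $x$, $\rho-2x$, $x$. These are profiles. The function $y_l$ equals $\eta$ on the last interval and $0$ elsewhere. Direct computation gives

$$r^2B_{12}=r^2B_{21}=r-\delta(1+\xi)=r^2\beta_e,\qquad r^2B_c=r-\delta+G(x).$$

Now return to arbitrary profiles with $B_{12},B_{21}\le\beta_e$. Let $h_l=\max\{y_l,\zeta\}$ and $u=1-h_l+\nu\bar y_m$, where $m\neq l$. We bound the terms of $r^2B_{ll}\ge\int(2z_lu-u^2)$ as follows:

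$$\int z_l(1-h_l)\ge\int(1-y_l)(1-h_l),\qquad \int z_l\bar y_m\ge\delta(1+\xi),$$

$$u^2\le(1-h_l)^2+2\nu(1-\zeta)\bar y_m+\nu^2\bar y_m^2 .$$

These follow from (3), from (8), and from $h_l\ge\zeta$, respectively. We also have the identity

$$2(1-y_l)(1-h_l)-(1-h_l)^2=1-\zeta^2-2(1-\zeta)y_l+(y_l-\zeta)_+^2 .$$

Let $\chi(y)=(y-\zeta)_+^2-\nu^2y^2$. Averaging over $l=1,2$ gives

$$r^2B_c\ge(1-\zeta^2)\rho-2(1-\zeta)\delta+2\nu\delta(\xi+\zeta)+\frac12\sum_l\int\chi(y_l).\tag{11}$$

The derivative of $\chi(y)/y$ is $(1-\zeta^2/y^2)_+-\nu^2$. It is nondecreasing, and by (10) it equals $-G'(x)/\eta^2$ at $y=\eta$. So either it vanishes at $\eta$, or it is nonpositive there and $\eta=1$. In both cases $\eta$ minimizes $\chi(y)/y$ on $(0,1]$. Therefore

$$\int\chi(y_l)\ge\frac{\delta\,\chi(\eta)}{\eta}=x(\eta-\zeta)^2-x(\xi+\zeta)^2.$$

Substitute this in (11), and use $x\eta=\delta$ and $x\xi=(\rho-2x)\zeta$:

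$$\begin{aligned}r^2B_c&\ge(1-\zeta^2)\rho-2(1-\zeta)\delta+x(\eta-\zeta)^2+x(\xi+\zeta)^2\\&=r-\delta+x\eta^2+x\xi^2+(\rho-2x)\zeta^2\\&=r-\delta+G(x).\end{aligned}$$

**Case (c).** Put $r_2=r-r_1=\min\{r,n_2\}$, and note that $r_2\ge n_1$.

For the upper bound, assume $r_1\ge1$ or $w\le\delta$, so that $w\le x$. Use the following masses in Proposition 1.

| Type | $(w/x,0)$ | $(0,w/x)$ | $(1/r,1/r)$ | $(0,0)$ |
|---|---|---|---|---|
| $\kappa$ | $x$ | $x$ | $r(1-w)$ | $rw+\delta-2x$ |
| $\lambda_1$ | $w$ | $0$ | $1-w$ | $0$ |
| $\lambda_2$ | $0$ | $w$ | $1-w$ | $0$ |

Condition 1 is immediate. Condition 2 follows from

$$(a_1w-x)_++(a_2w-x)_+\le rw+\delta-2x.$$

The right side is nonnegative. If both terms on the left are positive, they add up to $rw-2x$. If only one is positive, use $a_l\le r_2$ and $x\le r_1w+\delta$. The resulting downloads are $\Phi$ and $\beta_e$.

For the lower bound, we may assume $w>0$, since otherwise $\Phi=1/r\le1/n_1$. Take a code with uniform downloads and equal node sizes, padding with zeros if necessary, and measure dimensions in node sizes. The inequalities obtained below pass to limits.

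Let $Z$ be the common kernel of the projections to $r_2$ nodes of $V_2$. For $j\in V_1$, choose $D_j'\subseteq D_j\cap Z$ of dimension $w'=1-r_2\beta_e\ge w$. The projections to any $r_1$ nodes of $V_1$ have a common kernel of dimension $\delta$ in $Z$. Hence

$$\dim X\le r_1g_1(X)+\delta\qquad(X\subseteq Z).\tag{12}$$

If $r_1=0$, taking $X=D_j'$ gives $w\le\delta$.

Apply Proposition 3 to $g_1$ and the spaces $D_j'$. Since $f_1\le g_1$, we have $\varphi\le\min\{\Gamma,w'\}$, with equality at both ends. Let $\Gamma(s_0)=w'$. By (12), $s_0\le r_1w'+\delta$. Then (3) and the Cauchy–Schwarz inequality give

$$\beta_c+\frac{w'}{n_1}\ge\operatorname{avg}g_1(D_j')\ge\int_0^{s_0}(\Gamma')^2\ge\frac{w'^2}{r_1w'+\delta}\ge\frac{w^2}{r_1w+\delta}.$$

Since $\beta_e+w'/n_1\le1/n_1$, this proves the bound when $x=r_1w+\delta$. If instead $x<r_1w+\delta$, then $x>r_2w$. In that case $\Phi\le\beta_e+w/r_2\le1/n_1$, and the bound is trivial. ∎

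In case (b), equation (10) shows that $x=\delta$ whenever $rw\ge2\delta$ or $w=1$. The threshold function is then

$$\Phi=\frac{w^2}{\delta}+\frac{(1-w)^2}{r-\delta}.\tag{13}$$

**Example.** Let $n_1=n_2=32$, $k=60$ and $M=59$, so that $r=4$ and $\delta=1$.

| $\beta_e$ | $1/5$ | $3/16$ | $1/8$ | $1/16$ | $0$ |
|---|---|---|---|---|---|
| $\Phi$ | $1/5$ | $17/80$ | $1/3$ | $7/12$ | $1$ |

At $\beta_e=1/8$, the optimal profile takes the values $1/2,\,1/6,\,0$ on intervals of lengths $1,\,3,\,1$. The newcomer receives $4$ units from the other rack. The least traffic from its own rack lies between $29/3$ and $31/3$.

### Extremal points

Let $k\ge n_2$. At the minimum storage point $\delta=0$, we have $\beta_e=\Phi=1/r$. At the point of least cross-rack traffic, $\beta_e=(1-\delta)_+/r$, and for $r\ge2$ and $\delta>0$,

$$\Phi=\begin{cases}\delta+(1-\delta)^2/(r-\delta),&\delta\le1,\\ 1/\delta,&1\le\delta\le r,\\ 2/(r+\delta),&\delta\ge r.\end{cases}$$

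Both sides of Theorem 2 are sometimes attained. At $\delta=0$, the mincut forces any $r$ helpers to send at least one unit, so $\beta_c^*=\Phi$. For $r=1$, $n_1=n_2$ and $\beta_e=0$, let each rack use a layered code [11] with parity groups of size $a$. Then $\Phi=a/n_1$, and the traffic is $a-1=n_1\Phi-1$, which meets the sharper lower bound.

## IV. Analysis

Let $k\ge n_2$ and $0<\delta<r$. The repair cost in the smaller rack is

$$C_T^1=C_c(n_1-1)(\beta_c+\omega\beta_e),\qquad\omega=\frac{C_e\,n_2}{C_c(n_1-1)}.$$

By Theorem 2, a minimizer of $\Phi+\omega\beta_e$ gives the least cost over achievable pairs $(\beta_c,\beta_e)$ to within $C_c$. This also covers $\beta_e>1/\rho$, because every profile has $B_{ll}\ge1/\rho$.

**Proposition 6.** *Under these assumptions, $\Phi+\omega\beta_e$ is minimized at $w=\delta/r$ if $1\le\omega\le\sqrt2$. If $\omega\ge2$, it is minimized at*

$$w=\min\Big\{1,\ \delta,\ \frac\delta r\Big(1+\frac{\omega(r-\delta)}{2r}\Big)\Big\}.$$

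*Proof.* In case (a), $d\Phi/d\beta_e=-1$. In case (b), the minimizer $x$ is unique, $\partial G/\partial\xi=2\delta\nu$, and $r^2\beta_e=r-\delta(1+\xi)$. Hence $d\Phi/d\beta_e=-2\nu$. From (10) and $G'(x)\ge0$ we get $2\nu>\sqrt2$, which proves the first claim.

Next,

$$\nu=\frac{\xi\,x(\rho-x)}{\delta(\rho-2x)}\ge\frac{\xi r}{r-\delta},$$

with equality if $x=\delta$. If $x>\delta$, then (10) gives $\nu<1$. So for $\omega\ge2$, the difference $2\nu-\omega$ is negative for $\xi<\omega(r-\delta)/(2r)$ and positive for larger $\xi$. It remains to impose $w\le\min\{1,\delta\}$. ∎

Take the example above with $C_c=1$ and $C_e=3$. Proposition 6 gives $w=67/124$ and $\tau\approx3.15$.

| Repair | Cost |
|---|---|
| Linear exact, best $\tau$ | between $21.26$ and $22.27$ |
| Linear exact, $\tau=1$ | more than $23.7$, by (9) and Theorem 1 |
| Linear exact, $\beta_e=0$ | $31$ |
| Functional, $\tau=1$ | about $17.3$, by (1) with $\beta=3/22$ |

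Here the new codes are cheaper than every linear code with equal downloads, including cascade codes. They are also cheaper than every linear code that repairs inside the rack. The analysis in [2] has the cost at the corner points of the functional curve decreasing with $\tau$. With exact repair and fixed storage, the best $\tau$ can be finite, and the cost can lie well above that of functional repair.

## V. Conclusions

For two racks of at most $k$ nodes each, two monotone functions describe every linear exact-repair code up to one node's worth of cheap traffic, and codes whose helpers only read and forward attain this description. With one node size and two download amounts, this leads to an explicit threshold function, which extends to all $k$. For fixed $r$, $\delta$ and $\beta_e$, it is the exact limit of $\beta_c^*$ as the racks grow.

The error is small for wide codes of high rate, but at low rates it can be comparable with the whole cheap traffic. The codes are obtained over large fields, and their node size is exponential in $n$ in general. The questions left open are the additive gap, nonlinear codes, three or more racks, and matching codes for a prescribed number of helpers $d<n-1$.
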